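# Feature Learning for Multi-Index Models from Adversarially Perturbed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust learning of a multi-index model can be split into two phases: standard feature learning, whose sample size grows with the dimension $d$, and robust fitting of a readout, whose sample size does not. We ask what happens when the adversary also acts in the first phase, moving every training input by at most $\varepsilon$ in $\ell_2$. For Gaussian inputs and an arbitrary link, we determine the tradeoff between the sample exponent and the accuracy of the features. It is given by a sequence $\theta_1\ge\theta_2\ge\cdots$ defined by low-dimensional transport problems. For every $p\ge2$, a spectral algorithm approaches error $\theta_p$ from $\tilde{\mathcal O}(d^{p/2})$ samples, even if the adversary sees the whole sample. Statistical query algorithms cannot do better below the exponent $(p+1)/2$, and the limit $\theta_\infty$ is the information-theoretic optimum.

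We evaluate the sequence in three cases. Polynomial links and bias-free ReLU networks remain learnable from $\tilde{\mathcal O}(d)$ samples at every budget. Noiseless halfspaces have sample exponent $(1/4+o(1))\varepsilon^2$ for large $\varepsilon$. Halfspaces with random label noise have $\theta_p\asymp\varepsilon/\sqrt p+\varepsilon^2$, so an arbitrarily small budget opens a statistical-computational gap.

## 1 Introduction

When a target depends on a few linear projections of its input, most of the cost of learning it lies in finding those projections. Mousavi-Hosseini, Javanmard and Erdogdu [MJE24] showed that this remains true under $\ell_2$ attacks at test time. If the other coordinates are independent noise, the hidden directions are also an optimal representation for robust prediction. One can therefore learn the first layer of a network by any standard method, and then train the second layer adversarially on a dimension-free number of samples.

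The two phases place very different demands on the data. The few samples of the second phase could be vetted individually. The first phase needs at least order $d$ samples, and is the more likely to draw on untrusted sources. Small perturbations of all training inputs, with the labels left intact, can ruin standard training in practice [HME+21, TFY+21]. This leads to the following question.

> *How accurately, and from how many samples, can the hidden directions be learned when the adversary of the test phase also perturbs the training inputs?*

We answer it for Gaussian inputs.

- We associate with each model and budget a *concealment profile* $\theta_p(\varepsilon)$. It measures how much of the hidden subspace the adversary can hide from moments of order at most $p$.

- A polynomial-time algorithm approaches error $\theta_p$ from $\tilde{\mathcal O}(d^{1\vee p/2})$ samples, and a statistical query (SQ) lower bound matches it. Without computational limits, $\tilde{\mathcal O}(d)$ samples approach $\theta_\infty$, and no sample size does better. The upper bounds allow an adversary who sees all the data. The lower bounds use one who treats the samples independently.

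- We compute the profile for three families of models. For polynomials and bias-free ReLU networks, the two-phase method survives every budget with no increase in the exponent. For noiseless halfspaces it survives, but the exponent grows quadratically in the budget. For classification with label noise bounded away from zero, every positive budget makes exact feature recovery impossible.

### 1.1 Related Works

**Learning multi-index models.** On clean Gaussian data, the sample exponent is governed by the generative exponent [DPLB24] and the generative leap exponent [DLB25]; see also [LM26]. The closest algorithmic works are [DIKZ25, DIKR25]. They tolerate adversarial labels, and use $d^{\mathcal O(p)}$ samples when conditional moments of order $p$ are informative. Our outer loop and its potential function follow their iterative subspace approximation. The use of extreme labels for polynomials and homogeneous networks goes back to [CM20, CKM21]. All these works use unperturbed inputs. The work [DCB26] treats certain single-index models when a small fraction of the samples is replaced.

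**Perturbations of all samples.** Local and Wasserstein corruptions have been studied for principal components [ACV20], location and linear regression [CD23], and mean and distribution estimation [NGS24, PP25]. To our knowledge, their effect on the sample exponent of feature learning has not been determined. Combining many untrusted samples with a few trusted ones is the semi-verified model of [CSV17]. The SQ hardness result of [BLPR19] concerns attacks at test time.

**Techniques.** The lower bound uses the hidden-direction construction of [DKS17], from which we also borrow Gauss quadrature and Legendre corrections for matching moments. Versions without a $\chi^2$ assumption appear in [DKRS23, DIKR25]. We give a direct proof because we need the exponent $(p+1)/2$ for a recovery problem. Duality between moment matching and polynomials is used in [DKPZ21]. Our spectral matrices come from tensor PCA [RM14, HSS15]. The new step in their analysis is a bound on the number of large eigenvalues that holds for all perturbations simultaneously.

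**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{(r)}$ for the sum of the $r$ largest singular values. The orthogonal projection onto $V$ is $P_V$. The monic Hermite polynomials are $\mathrm{He}_j$. The symmetric tensor $H_j(x)$ satisfies $\langle H_j(x),e^{\otimes j}\rangle=\mathrm{He}_j(\langle e,x\rangle)$ for unit $e$. Sample averages are denoted by $\hat{\mathbb E}$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$. Constants may depend on all fixed parameters but not on $d$, and $\tilde{\mathcal O}$ also hides powers of $\log d$.

## 2 Problem Setup: Feature Learning under Attack

**Statistical model.** Fix an integer $k$, a Markov kernel $\pi$ from $\mathbb R^k$ to $\mathbb R$, and a budget $\varepsilon\ge0$. An unknown matrix $U\in\mathbb R^{k\times d}$ has orthonormal rows. The clean samples are i.i.d. with
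$$x_i\sim\mathcal N(0,I_d),\qquad y_i\sim\pi(\cdot\mid Ux_i),\qquad i=1,\dots,n.$$
The adversary sees $U$ and all the samples, and chooses vectors $\delta_i$ with $\|\delta_i\|\le\varepsilon$. The learner receives the pairs $(x_i',y_i)$, where $x_i'=x_i+\delta_i$. As in [MJE24], the budget is of constant order, while $\|x_i\|\approx\sqrt d$.

**Feature learning.** The learner returns a subspace $V\subset\mathbb R^d$, which plays the role of the span of a first layer. Its error is
$$\mathrm{err}(V)=\|P_{V^\perp}U^\top\|\in[0,1],$$
the largest distance from a unit vector of the hidden subspace to $V$. A first layer may contain useless neurons, so we allow $\dim V>k$. Our algorithms have $\dim V=\mathcal O(1)$, and our lower bounds hold whenever $\dim V=o(d)$.

## 3 What the Adversary Can Conceal

Suppose the learner already knows a subspace $V$. Then $Ux$ is the sum of a part determined by $P_Vx$ and an independent remainder with covariance $B^2=UP_{V^\perp}U^\top$. Here $\|B\|=\mathrm{err}(V)$. This situation has a description in $2k$ dimensions.

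For a symmetric matrix $0\preceq B\preceq I_k$, put $A=(I_k-B^2)^{1/2}$. Let $\mathcal P_B$ be the law of $(v,w,y)$, where
$$(v,w)\sim\mathcal N(0,I_{2k}),\qquad y\sim\pi(\cdot\mid Av+Bw).$$
An *attack* on $\mathcal P_B$ is a joint law of $(v,w,y)\sim\mathcal P_B$ and a vector $\delta\in\mathbb R^{2k}$ with $\|\delta\|\le\varepsilon$. We write $(v',w')=(v,w)+\delta$.

**Definition 1 (Concealment profile).** For $p\in\{1,2,\dots,\infty\}$, the matrix $B$ is *$p$-concealable* if some attack satisfies
$$\mathbb E[q(w')\mid v',y]=\mathbb E[q(w)]\quad\text{for all polynomials }q\text{ of degree at most }p.$$
We set $\theta_p=\theta_p(\varepsilon)=\sup\{\|B\|:B\text{ is }p\text{-concealable}\}$.

The matrix $B=0$ is always concealable. When $\varepsilon=0$ and $B$ is a projection, the condition is the vanishing of the conditional Hermite coefficients used in [DPLB24, DLB25].

A *test of order $j\ge1$* is a function
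$$\varphi(\langle\omega,v\rangle+\omega_0y)\,\mathrm{He}_j(\langle\xi,w\rangle),$$
where $\varphi\in\{\cos,\sin\}$, the *frequency* $(\omega,\omega_0)$ lies in $\mathbb R^{k+1}$, and the *direction* $\xi\in\mathbb R^k$ is a unit vector. For a function $\Psi(v,w,y)$, define its worst-case value by
$$\underline\Psi(v,w,y)=\min_{\|\delta\|\le\varepsilon}\Psi((v,w)+\delta,y).$$
The next result says that concealment at training time fails exactly when some correlation survives worst-case perturbations.

**Theorem 2.** *The matrix $B$ is not $p$-concealable if and only if some finite linear combination $\Psi$ of tests of order at most $p$ satisfies $\mathbb E_{\mathcal P_B}\underline\Psi>0$. The directions of the tests can be taken in the range of $B$. Moreover, the supremum defining $\theta_p$ is attained, and $\theta_p\downarrow\theta_\infty$.*

We call such a $\Psi$ a *witness* for $B$.

**Proof.** Under a concealing attack, every test evaluated at $(v',w',y)$ has mean zero. Hence $\mathbb E\underline\Psi\le0$ for every $\Psi$.

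For the converse, consider the tests of order at most $p$ with directions in $\mathrm{range}(B)$. Suppose one attack gives all of them mean zero. Uniqueness of Fourier transforms gives $\mathbb E[\mathrm{He}_j(\langle\xi,w'\rangle)\mid v',y]=0$ for these $j$ and $\xi$. Together with the constants, these polynomials span all polynomials of degree at most $p$ on $\mathrm{range}(B)$. The component of $w$ in $\ker B$ does not affect $y$, so we may replace it by an independent copy and leave that copy unperturbed. The resulting attack conceals $B$.

Now let $B$ be non-concealable. The attacks form a convex, weakly compact set. The mean of each test is a continuous affine function on this set, since the marginal $\mathcal P_B$ is fixed and tests grow polynomially in $w$. By compactness, finitely many of the tests above already have no common zero. The vectors of their means form a compact convex set that misses the origin. A separating hyperplane gives $\Psi$ with $\mathbb E\Psi(v',w',y)>0$ for every attack. Taking for $\delta$ a measurable minimizer gives $\mathbb E\underline\Psi>0$.

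Finally, realize all the laws $\mathcal P_B$ on one probability space by
$$(v,w)=(Az-B\tilde z,\;Bz+A\tilde z),\qquad (z,\tilde z)\sim\mathcal N(0,I_{2k}),\quad y\sim\pi(\cdot\mid z).\tag{3.1}$$
Dominated convergence shows that $B\mapsto\mathbb E_{\mathcal P_B}\underline\Psi$ is continuous. The $p$-concealable matrices therefore form compact sets, which decrease with $p$. Every witness has finite order, so their intersection is the set of $\infty$-concealable matrices. This proves the last claims. ∎

## 4 Learning Procedure and Guarantees

Theorem 2 supplies a missing direction along which a weighted Hermite moment is large. The adversary can create such directions too. The following proposition shows that a subspace of bounded dimension correlates with all of them.

**Proposition 3 (Decoder).** *Fix $j\ge1$ and $c>0$. There are constants $C,D,c_1>0$ and a polynomial-time procedure $\mathrm{Decode}_j$ with the following property. Let $d^{1\vee j/2}\log^Cd\le n\le d^{\mathcal O(1)}$. With high probability, simultaneously for all perturbations and all weights $\tau\in[-1,1]^n$, the procedure maps $(x_i',\tau_i)_{i\le n}$ to a subspace $L$ with $\dim L\le D$ such that, for every unit vector $e$,*
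$$\Big|\frac1n\sum_{i=1}^n\tau_i\,\mathrm{He}_j(\langle e,x_i'\rangle)\Big|\ge c\quad\Longrightarrow\quad\|P_Le\|\ge c_1.$$

Because the guarantee is uniform in the weights, we can reuse one sample in every round of the following algorithm. The algorithm depends on $\pi$ only through its numerical parameters.

> **Algorithm 1. Feature learning from perturbed inputs.**
>
> **Input:** the sample, an order $p$, and constants $c,\Omega,h,t^*$.
>
> 1. Let $V_0$ be any $k$-dimensional subspace.
> 2. For $t=0,\dots,t^*-1$:
>    - Take an $h$-net of the ball of radius $\Omega$ in $V_t\times\mathbb R$.
>    - For each $(\omega,\omega_0)$ in the net, each $\varphi\in\{\cos,\sin\}$ and each $j\le p$, run $\mathrm{Decode}_j$ with weights $\tau_i=\varphi(\langle\omega,x_i'\rangle+\omega_0y_i)$.
>    - Let $V_{t+1}$ be the sum of $V_t$ and all the returned subspaces.
> 3. Return $V_{t^*}$.

**Theorem 4.** *Fix $\pi$, $\varepsilon$ and $\zeta>0$. The following hold with high probability, for every $U$ and every adversary.*

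*(a) For each finite $p$, Algorithm 1 with suitable constants uses $\tilde{\mathcal O}(d^{1\vee p/2})$ samples, runs in polynomial time, and returns $V$ with $\dim V=\mathcal O(1)$ and $\mathrm{err}(V)\le\theta_p+\zeta$.*

*(b) An estimator based on exhaustive search uses $\tilde{\mathcal O}(d)$ samples and returns $V$ with $\dim V=\mathcal O(1)$ and $\mathrm{err}(V)\le\theta_\infty+\zeta$.*

For the converse, we use the oracle $\mathrm{VSTAT}(n)$, the SQ counterpart of $n$ samples [FGR+17]. Given a $[0,1]$-valued query with mean $\mu$, it may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

**Theorem 5.** *For each $1\le p\le\infty$, there are a prior on $U$ and an adversary who perturbs the samples independently such that the following hold.*

*(a) Let $p<\infty$ and $\eta>0$. There is $\kappa>0$ such that, for $n\le d^{(p+1)/2-\eta}$ and some valid $\mathrm{VSTAT}(n)$ oracle for the perturbed distribution, every algorithm that makes at most $e^{d^\kappa}$ queries and returns $V$ with $\dim V=o(d)$ has $\mathrm{err}(V)\ge\theta_p-o(1)$ with high probability.*

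*(b) Let $p=\infty$. For any number of samples, every estimator with $\dim V=o(d)$ has $\mathrm{err}(V)\ge\theta_\infty-o(1)$ with high probability.*

**Remark.** At sample size $d^s$, with $s>1$ and $2s$ not an integer, the two theorems meet at the error $\theta_{\lfloor2s\rfloor}$. As is usual in this area, the algorithm works with samples, while the computational lower bound is proved in the SQ model. The constants in Theorem 4 come from a compactness argument and may be very large.

### 4.1 Three Families of Models

We first consider regression, where extreme labels certify that the input is large.

**Theorem 6.** *Let $y=g(Ux)+\varsigma$, where $\varsigma$ is independent centered subGaussian noise and $g$ is not invariant under translation along any line. Suppose that $g$ is a polynomial, or that it is Lipschitz and positively homogeneous of degree one. Then $\theta_2(\varepsilon)=0$ for every $\varepsilon$.*

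The non-invariance condition only says that $k$ is minimal. The second class contains bias-free ReLU networks of any depth. With binary labels, the budget can change the exponent.

**Theorem 7.** *Let $k=1$ and $y=\mathrm{sign}(Ux)$. For each $\varepsilon$ there is an integer $p_\varepsilon$ such that $\theta_p=1$ for $p<p_\varepsilon$ and $\theta_p=0$ for $p\ge p_\varepsilon$. As $\varepsilon\to\infty$, we have $p_\varepsilon=(1/2+o(1))\varepsilon^2$.*

Thus $\tilde{\mathcal O}(d)$ samples always suffice statistically, while the computational sample exponent is $(1/4+o(1))\varepsilon^2$. Adding label noise leaves a positive error at every budget.

**Theorem 8.** *Suppose $y$ takes finitely many values, each with probability at least $\rho>0$ given any input. Then, for $0<\varepsilon\le1$ and $1\le p\le\infty$,*
$$\theta_p(\varepsilon)\ge c_\rho\Big(\frac{\varepsilon}{\sqrt p}+\varepsilon^2\Big).$$
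*If $k=1$ and $y$ is $\mathrm{sign}(Ux)$ flipped independently with probability $\rho\in(0,1/2)$, then also $\theta_p(\varepsilon)\le C_\rho(\varepsilon/\sqrt p+\varepsilon^2)$. The constants depend only on $\rho$.*

On clean data, the direction of a noisy halfspace is recovered by averaging $y_ix_i$. Under attack, $\tilde{\mathcal O}(d)$ samples give error of order $\varepsilon^2$ by exhaustive search, while SQ algorithms at this sample size have error at least of order $\varepsilon$. An intermediate error $\varepsilon^2\ll\theta\ll\varepsilon$ costs $d^{\Theta(\varepsilon^2/\theta^2)}$ samples, in the sense of Theorems 4(a) and 5(a).

### 4.2 Consequences for Robust Two-Layer Networks

Fix a test-time budget $\varepsilon'$, and let $\mathrm{AR}(f)=\mathbb E\max_{\|\delta\|\le\varepsilon'}(f(x+\delta)-y)^2$. Let $\mathrm{AR}^*$ be its minimum over a comparison class. We use [MJE24, Theorem 4]. Its independence assumption holds automatically here. Its other assumptions are that $(\mathbb E|y|^r)^{1/r}$ grows polynomially in $r$ and that the class is uniformly pseudo-Lipschitz along $U$.

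That theorem provides, for each tolerance $\eta>0$, a number $\zeta\in(0,1)$ with the following property. Suppose a first layer has unit rows and, for some $\alpha>0$, every unit vector in the row span of $U$ has inner product at least $1-\zeta$ with a fraction $\alpha\zeta^{(k-1)/2}$ of the rows. Then random biases and norm-constrained adversarial training of the second layer give a ReLU network with $\mathrm{AR}\le\mathrm{AR}^*+\eta$. The required width and number $n_2$ of clean samples do not depend on $d$, and the failure probability is at most $n_2^{-c}$.

**Corollary 9.** *Under these assumptions, suppose $\theta_p(\varepsilon)=0$ for a finite $p$. Then, for large $d$, $\tilde{\mathcal O}(d^{1\vee p/2})$ perturbed samples and $\mathcal O(1)$ clean samples yield a two-layer ReLU network of width $\mathcal O(1)$ with $\mathrm{AR}\le\mathrm{AR}^*+\eta$, with probability at least $0.99$. For the models of Theorem 6, $\tilde{\mathcal O}(d)$ perturbed samples suffice at every budget.*

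**Proof.** Use Theorem 4 to find $V$ with $\mathrm{err}(V)\le\sqrt\zeta/2$. Take as rows a $\sqrt\zeta/2$-net of the unit sphere of $V$, repeating all points equally often to reach the required width. Every unit vector of the hidden subspace is within $(1+\sqrt2)\sqrt\zeta/2\le\sqrt{2\zeta}$ of a net point. The condition above therefore holds with $1/\alpha$ equal to the size of the net. ∎

Conversely, the rows of such a layer span a subspace with error at most $\sqrt{2\zeta}$. If $\theta_\infty>\sqrt{2\zeta}$, Theorem 5(b) rules out learning such a layer of width $o(d)$ from perturbed data.

## 5 Conclusion

For Gaussian multi-index models, the concealment profile determines how accurately the features can be learned from perturbed inputs at each sample exponent. Regression with polynomial or homogeneous links loses nothing in the exponent, whereas even halfspaces acquire a hierarchy of computational thresholds. Several questions remain.

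- Our constants are not explicit. Their optimal dependence on $k$, $\varepsilon$ and $\zeta$ is open.
- Our feature learner is spectral. We do not know whether standard or adversarial gradient training reaches $\theta_p$.
- The proofs use Gaussian inputs and Euclidean attacks. For other norms, the profile should also depend on the position of $U$.

## A Analysis of the Decoder

### A.1 Removing the Adversary

Fix $j$. Given the clean inputs, the decoder may encounter any tensor in
$$\mathcal T=\Big\{\frac1n\sum_i\tau_iH_j(x_i+\delta_i):|\tau_i|\le1,\ \|\delta_i\|\le\varepsilon\Big\}.$$
We compare this whole set with one sum of independent tensors. Let $G_{i,s}$ be independent order-$s$ tensors with i.i.d. standard Gaussian entries. With $\mathrm{Sym}$ denoting symmetrization, put
$$X_i=\sum_{s=0}^j\binom js\varepsilon^s\,\mathrm{Sym}\big(G_{i,s}\otimes H_{j-s}(x_i)\big),\qquad Z=\frac1n\sum_iX_i.$$

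**Lemma 10.** *There is $C=C(j,\varepsilon)$ such that $\mathbb E\langle S,X_i\rangle^2\le C\|S\|_F^2$ for every tensor $S$. Moreover, for every deterministic seminorm $\|\cdot\|_*$ there is a random variable $\Delta\ge0$ with*
$$\sup_{T\in\mathcal T}\|T\|_*\le C\max_{\|F\|_F\le1}\|F\|_*+\Delta,\qquad\mathbb E\Delta\le C\,\mathbb E\|Z\|_*.$$

**Proof.** Let $S_s(x)$ be the order-$s$ tensor obtained by contracting $\mathrm{Sym}\,S$ with $H_{j-s}(x)$. Let $\Gamma_S(x)$ be the vector that concatenates $\binom js\varepsilon^sS_s(x)$ for $0\le s\le j$, and let $G_i$ concatenate the $G_{i,s}$.

Hermite orthogonality gives $\mathbb E\|S_s(x)\|_F^2\le(j-s)!\,\|S\|_F^2$, so $\mathbb E\|\Gamma_S(x)\|^2\le C\|S\|_F^2$. Since $\langle S,X_i\rangle=\langle G_i,\Gamma_S(x_i)\rangle$, the first claim follows.

The identity $H_j(x+\delta)=\sum_s\binom js\mathrm{Sym}(\delta^{\otimes s}\otimes H_{j-s}(x))$ gives
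$$\langle S,T\rangle\le\sqrt{j+1}\;\hat{\mathbb E}\|\Gamma_S(x)\|\qquad\text{for all }T\in\mathcal T.$$
Write $\|T\|_*=\max_{S\in\mathcal S}\langle S,T\rangle$, where $\mathcal S$ is compact, convex and symmetric. Then $\max_{\mathcal S}\|S\|_F=\max_{\|F\|_F\le1}\|F\|_*$. The claimed inequality therefore holds with
$$\Delta=\sqrt{j+1}\,\sup_{S\in\mathcal S}\big(\hat{\mathbb E}\|\Gamma_S\|-\mathbb E\|\Gamma_S\|\big).$$
We bound its mean by Gaussian symmetrization and then the Sudakov–Fernique inequality, as in [BM02]. With i.i.d. standard Gaussians $g_i$,
$$\mathbb E\Delta\le C\,\mathbb E\sup_S\frac1n\sum_ig_i\|\Gamma_S(x_i)\|\le C\,\mathbb E\sup_S\frac1n\sum_i\langle G_i,\Gamma_S(x_i)\rangle=C\,\mathbb E\|Z\|_*.$$
The comparison applies conditionally on the inputs because the norm is 1-Lipschitz. ∎

### A.2 Spectral Estimates

In this subsection, $\lesssim$ hides a constant and a fixed power of $\log d$. We use two inequalities from [Tro16] for independent random matrices $Y_i$ with dimensions polynomial in $d$. If they are centered, then
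$$\mathbb E\Big\|\sum Y_i\Big\|^2\lesssim\Big\|\sum\mathbb EY_iY_i^\top\Big\|+\Big\|\sum\mathbb EY_i^\top Y_i\Big\|+\mathbb E\max_i\|Y_i\|^2.\tag{A.1}$$
If they are positive semidefinite, then
$$\mathbb E\Big\|\sum Y_i\Big\|\lesssim\Big\|\sum\mathbb EY_i\Big\|+\mathbb E\max_i\|Y_i\|.\tag{A.2}$$

The variable $\|X_i\|_F^2$ is a polynomial of bounded degree in Gaussians, with mean at most $Cd^j$. Hypercontractivity gives $\mathbb E\max_i\|X_i\|_F^2\lesssim d^j$. If $X_i$ is flattened into a $d_1\times d_2$ matrix, Lemma 10 gives $\mathbb EX_iX_i^\top\preceq Cd_2I$ and $\mathbb EX_i^\top X_i\preceq Cd_1I$. By (A.1), the operator norm of the corresponding flattening of $Z$ satisfies
$$\mathbb E\|Z\|_{d_1\times d_2}^2\lesssim\frac{d_1+d_2}n+\frac{d^j}{n^2}.\tag{A.3}$$

Odd orders need more work. For $j=2m+1\ge3$, view a tensor $T$ as $d$ matrices $T_l$ of size $d^m\times d^m$. Define
$$T\diamond T'=\sum_{l=1}^dT_l\otimes T_l',\qquad\|T\|_{\rm inj}^2=\max_{\|\alpha\|=\|\beta\|=1}\sum_l\langle\alpha,T_l\beta\rangle^2.$$
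Then
$$\|F\diamond F'\|_F\le\|F\|_F\|F'\|_F,\qquad\|F\diamond T\|=\|T\diamond F\|\le\|F\|_F\|T\|_{\rm inj}.\tag{A.4}$$
The first bound is Cauchy–Schwarz. For the second, identify vectors in $\mathbb R^{d^{2m}}$ with square matrices $P,Q$. We have $\langle P,(F\diamond T)Q\rangle=\sum_l\langle F_l,PT_lQ^\top\rangle$. Summing over pairs of rows of $P$ and $Q$ gives $\sum_l\|PT_lQ^\top\|_F^2\le\|T\|_{\rm inj}^2\|P\|_F^2\|Q\|_F^2$, and the bound follows.

**Lemma 11.** *Let $j\ge3$ be odd, and let $\mathcal T,\mathcal T'$ come from two independent samples whose common size is as in Proposition 3. For every fixed $r$, with high probability,*
$$\sup_{\mathcal T}\|T\|_{\rm inj}\le C,\qquad\sup_{\mathcal T\times\mathcal T'}\|T\diamond T'\|_{(r)}\le C\sqrt r,$$
*where $C$ does not depend on $r$.*

**Proof.** Let $Z'$ be the independent copy of $Z$ attached to the second sample. Put
$$\lambda=d^{j/2}/n,\qquad\mathcal I^2=\mathbb E\|Z\|_{\rm inj}^2,\qquad\mathcal J=\mathbb E\|Z\diamond Z'\|.$$
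We first show that $\mathcal I,\mathcal J\to0$.

Given $Z'$, the matrices $X_i\diamond Z'$ are independent, centered and symmetric. For $\|P\|_F=1$, apply the covariance bound of Lemma 10 to each coordinate of $(X_i\diamond Z')P$. This gives
$$\mathbb E\big[\|(X_i\diamond Z')P\|_F^2\mid Z'\big]\le Cd^m\sum_l\|PZ_l'\|_F^2\le Cd^m\|Z'\|_{d^m\times d^{m+1}}^2.$$
Combining (A.1), (A.3) and (A.4), we obtain
$$\mathcal J^2\lesssim\frac{d^m}n\Big(\frac{d^{m+1}}n+\lambda^2\Big)+\lambda^2\mathcal I^2\lesssim\lambda^2(1+\mathcal I^2).$$

Next, expand the square in the definition of $\|Z\|_{\rm inj}$. With $X_i$ flattened to size $d\times d^{2m}$ in the first term,
$$\|Z\|_{\rm inj}^2\le\frac1{n^2}\Big\|\sum_iX_i^\top X_i\Big\|+\frac1{n^2}\Big\|\sum_{i\ne i'}X_i\diamond X_{i'}\Big\|.$$
By (A.2), the first term has mean $\lesssim d/n+\lambda^2\lesssim\lambda$.

The sum over $i\ne i'$ is four times the average, over all subsets $K\subset[n]$, of $(\sum_{i\in K}X_i)\diamond(\sum_{i'\notin K}X_{i'})$. For fixed $K$, the two factors are independent. By Jensen's inequality, completing each to a sum of $n$ independent copies can only increase the expected norm. The second term thus has mean at most $4\mathcal J$.

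We conclude that $\mathcal I^2\lesssim\lambda(1+\mathcal I)$. Since $\lambda$ is at most a large negative power of $\log d$, both $\mathcal I$ and $\mathcal J$ tend to zero. Lemma 10 applied to $\|\cdot\|_{\rm inj}$ now gives the first claim.

For the second, condition on $\mathcal T'$ and apply Lemma 10 to the seminorm $T\mapsto\sup_{T'}\|T\diamond T'\|_{(r)}$. This gives
$$\sup_{T,T'}\|T\diamond T'\|_{(r)}\le C\sup_{T'}\max_{\|F\|_F\le1}\|F\diamond T'\|_{(r)}+\Delta,\qquad\mathbb E\Delta\le C\,\mathbb E\sup_{T'}\|Z\diamond T'\|_{(r)}.$$
Apply the lemma again to both suprema over $T'$, conditioning on $Z$ in the latter. Use (A.4) and $\|M\|_{(r)}\le\min\{\sqrt r\|M\|_F,\,r\|M\|\}$. The result is $C\sqrt r$ plus a nonnegative variable with mean at most $Cr(\mathcal I+\mathcal J)=o(1)$. ∎

### A.3 Proof of Proposition 3

Let $T=\frac1n\sum_i\tau_iH_j(x_i')$, and let $e$ be a unit vector with $|\langle T,e^{\otimes j}\rangle|\ge c$. If $j=1$, Lemma 10 and (A.3) give $\sup_{\mathcal T}\|T\|\le C$ with high probability. We then return $L=\mathrm{span}(T)$.

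For $j\ge2$, we construct a symmetric $d^\ell\times d^\ell$ matrix $M$, not depending on $e$, such that for any fixed $r$, with high probability,
$$\|M\|\le C,\qquad\|M\|_{(r)}\le C\sqrt r,\qquad|\langle e^{\otimes\ell},Me^{\otimes\ell}\rangle|\ge c_2.\tag{A.5}$$
These bounds will be uniform in the weights and perturbations, with $C$ and $c_2>0$ independent of $r$.

*Even order.* Let $\ell=j/2$ and let $M$ be the square flattening of $T$. Lemma 10 and (A.3) give (A.5).

*Odd order $j=2m+1$.* Let $\ell=2m$. Split the sample into a constant number $N$ of equal batches, taking $n$ to be a multiple of $N$. Let $T^1,\dots,T^N$ be their tensors, and set
$$M=N^{-2}\sum_{b\ne b'}T^b\diamond T^{b'}.$$
Lemma 11 gives the two norm bounds. It also shows that the vectors $t_b=(\langle e^{\otimes m},T^b_le^{\otimes m}\rangle)_{l\le d}$ have norm at most $C$. Their average $\bar t$ satisfies $|\langle\bar t,e\rangle|\ge c$. Hence, for $N\ge2C^2/c^2$,
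$$\langle e^{\otimes\ell},Me^{\otimes\ell}\rangle=\|\bar t\|^2-N^{-2}\sum_b\|t_b\|^2\ge c^2/2.$$

*Rounding.* Choose $r$ with $C/\sqrt r\le c_2/2$. Let $\Phi_1,\dots,\Phi_r$ be orthonormal eigenvectors of $M$ for its $r$ largest absolute eigenvalues. By (A.5), the remaining eigenvalues are at most $c_2/2$ in absolute value. Therefore
$$\sum_s\langle\Phi_s,e^{\otimes\ell}\rangle^2\ge c_3:=c_2/(2C).$$
Reshape each $\Phi_s$ to size $d\times d^{\ell-1}$, and put $\Sigma=\sum_s\Phi_s\Phi_s^\top$. Then $\mathrm{tr}\,\Sigma=r$ and $\langle e,\Sigma e\rangle\ge c_3$. Return the span $L$ of the eigenvectors of $\Sigma$ with eigenvalue at least $c_3/2$. It satisfies $\dim L\le2r/c_3$ and $\|P_Le\|^2\ge c_3/(2r)$. ∎

## B Analysis of Algorithm 1

In this appendix, $g$ is a standard Gaussian variable and $\mathrm{He}_j^R$ is $\mathrm{He}_j$ with its values clipped to $[-R,R]$. The clipped function is bounded and Lipschitz.

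**Lemma 12.** *(i) Let $F_\lambda(x,y)$ be a uniformly bounded family, indexed by a subset of a ball of radius $\mathcal O(1)$ in $\mathbb R^{\mathcal O(d)}$, with $|F_\lambda-F_{\lambda'}|\le C(1+\|x\|)\|\lambda-\lambda'\|$. If $n\ge d\log^2d$, then $\sup_\lambda|\hat{\mathbb E}F_\lambda-\mathbb EF_\lambda|=o(1)$ with high probability.*

*(ii) Fix $q\ge2$ and $R'\ge0$. If $n\ge d^{q/2}\log^qd$, then with high probability*
$$\sup_{\|e\|=1}\hat{\mathbb E}(|\langle e,x\rangle|-R')_+^q\le\mathbb E(|g|-R')_+^q+o(1).$$

**Proof.** Both index sets have $1/d$-nets of size $e^{\mathcal O(d\log d)}$. For (i), use Hoeffding's inequality on the net. Passing from the net to the whole set costs $\mathcal O_P(d^{-1/2})$.

For (ii), the map $t\mapsto n^{-1/q}\|(|t|-R')_+\|_q$ on $\mathbb R^n$ is $n^{-1/q}$-Lipschitz. Its Gaussian mean is at most $(\mathbb E(|g|-R')_+^q)^{1/q}$. Gaussian concentration bounds the deviations over the net by $\mathcal O(n^{-1/q}\sqrt{d\log d})=o(1)$. Leaving the net costs $d^{-1}(\hat{\mathbb E}\|x\|^q)^{1/q}=\mathcal O_P(d^{-1/2})$. ∎

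**Lemma 13.** *Fix $p<\infty$ and $\zeta>0$. There are constants $c,\Omega,R,h>0$, with $\mathbb E|\mathrm{He}_j(g)-\mathrm{He}_j^R(g)|\le c$ for $j\le p$, such that the following holds with high probability when $n\ge d\log^2d$.*

*For all perturbations and all $V$ with $k\le\dim V\le d-k$ and $\mathrm{err}(V)\ge\theta_p+\zeta$, there exist $j\le p$, weights $\tau$ used by Algorithm 1 at $V$, and a unit vector $e=P_{V^\perp}U^\top\beta$ with $\|\beta\|\le\Omega$, such that*
$$|\hat{\mathbb E}[\tau\,\mathrm{He}_j^R(\langle e,x'\rangle)]|\ge2c.\tag{B.1}$$
*If $n\ge d^{q/2}\log^qd$ with $q=p\vee2$, then also $|\hat{\mathbb E}[\tau\,\mathrm{He}_j(\langle e,x'\rangle)]|\ge c$.*

**Proof.** *Uniform witnesses.* Each $B_0$ in the compact set $\{0\preceq B\preceq I_k:\|B\|\ge\theta_p+\zeta\}$ has a witness with directions of the form $B_0\beta_l$. Normalize its coefficients to have absolute sum one. For $B$ near $B_0$, replace the directions by $B\beta_l/\|B\beta_l\|$. By (3.1) and dominated convergence, the value $\mathbb E_{\mathcal P_B}\underline\Psi$ varies continuously with $B$.

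A finite subcover now gives $c,\Omega>0$ such that every $B$ in the set has a witness with $\mathbb E_{\mathcal P_B}\underline\Psi\ge5c$. Its frequencies have norm at most $\Omega$, and its directions have the form $B\beta$ with $\|\beta\|\le\Omega$. Apart from the directions, only finitely many witnesses occur.

Let $\Psi^R$ be the witness with its Hermite factors clipped. For large $R$,
$$\max_{j\le p}\ \mathbb E\max_{|s|\le\varepsilon}|\mathrm{He}_j-\mathrm{He}_j^R|(g+s)\le c,$$
and hence $\mathbb E_{\mathcal P_B}\underline{\Psi^R}\ge4c$.

*Passing to the sample.* Given $V$, let $B=(UP_{V^\perp}U^\top)^{1/2}$. Take polar decompositions $P_VU^\top=O_1A$ and $P_{V^\perp}U^\top=O_2B$, where $O_1$ and $O_2$ have $k$ orthonormal columns in $V$ and $V^\perp$, respectively. Then $(O_1^\top x,O_2^\top x,y)\sim\mathcal P_B$.

Apply Lemma 12(i), with $O_1$, $O_2$ and the directions as parameters. Since $\|(O_1^\top\delta_i,O_2^\top\delta_i)\|\le\varepsilon$, we obtain, uniformly in $V$ and the perturbations,
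$$\hat{\mathbb E}\,\Psi^R(O_1^\top x',O_2^\top x',y)\ge\hat{\mathbb E}\,\underline{\Psi^R}(O_1^\top x,O_2^\top x,y)\ge3c.$$
One of the clipped tests therefore has sample mean at least $3c$ in absolute value. Its direction $B\beta$ gives $e=O_2B\beta=P_{V^\perp}U^\top\beta$.

Move its frequency $(O_1\omega,\omega_0)$ to the nearest net point. By Lemma 12(ii) with exponent $2$ and $R'=0$, the sample mean changes by at most
$$R\big(h(2+\varepsilon)+\hat{\mathbb E}\min\{2,h|y|\}\big).$$
For small $h$, this is at most $c$ with high probability. This proves (B.1).

*Removing the clipping.* Given $R'$, take $R$ so large that $(\mathrm{He}_j-\mathrm{He}_j^R)(t+s)=0$ whenever $|t|\le2R'+2$ and $|s|\le\varepsilon$. Then, for all $t$ and $|s|\le\varepsilon$,
$$|\mathrm{He}_j-\mathrm{He}_j^R|(t+s)\le C(|t|-R')_+^q,$$
with $C$ independent of $R'$. For large $R'$, Lemma 12(ii) shows that removing the clipping costs at most $c$. The constants are chosen in the order $c,\Omega,R',R,h$. ∎

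**Proof of Theorem 4.** (a) Use the constants of Lemma 13, and work on the events of that lemma and Proposition 3. The dimension of $V_{t+1}$ is bounded by a function of $\dim V_t$ and the constants. Over a constant number of rounds, the dimensions and the number of calls to the decoder are thus $\mathcal O(1)$.

Suppose $\mathrm{err}(V_t)\ge\theta_p+\zeta$. The vector $e$ of Lemma 13 then satisfies $\|P_{V_{t+1}}e\|\ge c_1$. Since $P_{V_{t+1}}e=(P_{V_{t+1}}-P_{V_t})U^\top\beta$,
$$\|P_{V_{t+1}}U^\top\|_F^2-\|P_{V_t}U^\top\|_F^2=\|(P_{V_{t+1}}-P_{V_t})U^\top\|_F^2\ge c_1^2/\Omega^2.$$
The potential $\|P_{V_t}U^\top\|_F^2$ is at most $k$, and the error never increases. Any $t^*>k\Omega^2/c_1^2$ therefore suffices.

(b) Choose $p$ with $\theta_p\le\theta_\infty+\zeta/2$, and apply Lemma 13 with $\zeta/2$. By the argument in (a), it suffices to give a decoder for (B.1) when $n\ge d\log^2d$.

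Fix a large integer $r$. Among the unit vectors satisfying (B.1), select a maximal family with pairwise inner products at most $1/r$ in absolute value. Return its span $L$. Maximality gives $\|P_Le\|\ge1/r$ for every $e$ satisfying (B.1).

Suppose the family contains $r$ vectors $e_1,\dots,e_r$. For suitable signs, $F(x)=\sum_l\pm\mathrm{He}_j^R(\langle e_l,x\rangle)$ satisfies $\hat{\mathbb E}|F(x')|\ge2cr$. The Gram matrix of the $e_l$ has norm at most $2$, so $F$ is $C_R\sqrt r$-Lipschitz. Hermite orthogonality and the clipping bound give $\mathbb E|F(x)|\le\sqrt{2\,j!\,r}+cr$. Lemma 12(i) then yields
$$2cr\le\varepsilon C_R\sqrt r+\sqrt{2\,j!\,r}+cr+o(1),$$
which is false for large $r$. Hence $\dim L<r$. ∎

## C Lower Bounds

**Proof of Theorem 5.** Choose a $p$-concealable $B$ with $\|B\|=\theta_p$, together with a concealing attack. Write $x=(v,\tilde x)\in\mathbb R^k\times\mathbb R^{d-k}$. Let $W\in\mathbb R^{(d-k)\times k}$ be a Haar-distributed orthonormal frame, and set
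$$U=[A,\;BW^\top],\qquad w=W^\top\tilde x.$$
The adversary draws $(\delta_v,\delta_w)$ from the attack conditionally on $(v,w,y)$, and adds $(\delta_v,W\delta_w)$ to $x$. Call the resulting law $Q_W$.

The law of $s=(v',y)$ does not depend on $W$. Let $Q_0$ have the same law of $s$, with $\tilde x'$ an independent standard Gaussian vector.

Suppose $V$ is independent of $W$ and $\dim V=o(d)$. Padding $W$ with $k$ zero rows, we have $\mathbb E\|P_VW\|_F^2=o(1)$. Thus, with high probability,
$$\mathrm{err}(V)\ge\|W^\top P_{V^\perp}U^\top\|\ge\|B\|-\|P_VW\|=\theta_p-o(1).\tag{C.1}$$
If $p=\infty$, then $Q_W=Q_0$, because the Gaussian is determined by its moments. This proves (b).

For (a), put $\kappa=\min\{1/4,\eta/(2p+2)\}$. Let $\mathcal A$ be any set of frames with measure at least $e^{-2d^\kappa}$, and let $Q_{\mathcal A}$ be the average of $Q_W$ over $\mathcal A$. We claim that, uniformly over such sets and over queries $\psi$ with $\mu_0=Q_0\psi$,
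$$|Q_{\mathcal A}\psi-\mu_0|=o\Big(\frac1n+\sqrt{\frac{\mu_0(1-\mu_0)}n}\Big).\tag{C.2}$$

*Hermite coefficients.* Let $\Lambda_j(s)=\mathbb E[H_j(w')\mid s]/\sqrt{j!}$ and $G(s)=\mathbb E[e^{\|w'\|^2/4}\mid s]$. We have $\Lambda_j=0$ for $1\le j\le p$. Since $\|w'\|\le\|w\|+\varepsilon$, both $\mathbb EG$ and each $\mathbb E\|\Lambda_j\|_F^2$ are finite. Cramér's inequality $|\mathrm{He}_j(t)|\le C\sqrt{j!}\,e^{t^2/4}$ gives
$$\|\Lambda_j(s)\|_F^2\le C(j+1)^kG(s)^2.$$
Put $M=d^{p+1}$, so that $\mathbb P(G>M)=o(1/n)$.

Under $Q_W$, the $j$th normalized Hermite coefficient of $\tilde x'$ given $s$ is $W^{\otimes j}\Lambda_j(s)$. Under $Q_{\mathcal A}$, its squared norm is therefore at most $\|\Lambda_j(s)\|_F^2\,\mathbb E_{\mathcal A}r^j$. Here $r=\|W^\top W'\|$, and $\mathbb E_{\mathcal A}$ averages over independent $W,W'\in\mathcal A$.

*Overlaps.* Let $r_0=d^{-1/2+\kappa}$. For unconditioned Haar frames, concentration on the sphere gives $\mathbb P(r>r_0)\le Ce^{-cd^{2\kappa}}$. Also, $1-r^2\ge\det(I_k-W'^\top WW^\top W')$. By Gram–Schmidt, this determinant is a product of independent $\mathrm{Beta}((d-2k-l+1)/2,\,k/2)$ variables, $l=1,\dots,k$. Hence $\mathbb E(1-r)^{-2k-2}=\mathcal O(1)$ for large $d$.

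Now use
$$\mathbb E_{\mathcal A}r^j\le r_0^j+e^{4d^\kappa}\,\mathbb E[r^j\mathbf 1\{r>r_0\}],\qquad\sum_j(j+1)^kr^j\le k!\,(1-r)^{-k-1}.$$
Splitting the sum of the $r_0^j$ terms at $j=9(p+1)$, and applying Cauchy–Schwarz to the others, gives
$$\begin{aligned}\chi^2&:=\mathbb E\Big[\mathbf 1\{G\le M\}\sum_{j>p}\|\Lambda_j\|_F^2\,\mathbb E_{\mathcal A}r^j\Big]\\&\le Cr_0^{p+1}+CM^2r_0^{9(p+1)}+CM^2e^{4d^\kappa-cd^{2\kappa}/2}=\mathcal O(r_0^{p+1})=o(1/n).\end{aligned}$$

When $G(s)\le M$, the conditional law of $\tilde x'$ under $Q_{\mathcal A}$ has all exponential moments and square-summable Hermite coefficients. Its Hermite series is then its density with respect to the Gaussian, because the two measures have the same Laplace transform. By Cauchy–Schwarz,
$$|Q_{\mathcal A}\psi-\mu_0|\le\mathbb P(G>M)+\chi\sqrt{\mu_0(1-\mu_0)}.$$
This proves (C.2).

*Answering the queries.* Suppose $\mu_0$ is an invalid answer for $Q_W$. Put $\mu=Q_W\psi$ and $\Delta=\mu-\mu_0$. Then $|\Delta|>1/n$ and
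$$\mu_0(1-\mu_0)\le\mu(1-\mu)+|\Delta|\le2n\Delta^2.$$
By (C.2), the set of such $W$ with a given sign of $\Delta$ has measure less than $e^{-2d^\kappa}$ for large $d$.

Let the oracle answer $Q_0\psi$ whenever this is valid. Consider the run of the algorithm in which all answers are $Q_0\psi$. This run is independent of $W$. By a union bound, the true run coincides with it with probability at least $1-2e^{-d^\kappa}$. Now (C.1) completes the proof. ∎

## D Computing the Concealment Profile

### D.1 Polynomial and Homogeneous Links

**Proof of Theorem 6.** Let $B$ be 2-concealable. Then $\mathbb E[\|w'\|^2\mid v',y]=k$. With $R=\sqrt{2k}+\varepsilon$, Markov's inequality gives $\mathbb P(\|w\|\le R\mid v',y)\ge1/2$. Hence, for all $v_0\in\mathbb R^k$ and $\lambda\in\mathbb R$,
$$\begin{aligned}\mathbb E[e^{\lambda y};\ \|v-v_0\|\le1]&\le\mathbb E[e^{\lambda y};\ \|v'-v_0\|\le1+\varepsilon]\\&\le2\,\mathbb E[e^{\lambda y};\ \|v-v_0\|\le1+2\varepsilon,\ \|w\|\le R].\end{aligned}$$
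Divide by $\mathbb Ee^{\lambda\varsigma}$ and let $\lambda\to\pm\infty$. Since $g$ is continuous, we find that for every $w$, the value $g(Av_0+Bw)$ lies between the minimum and maximum of $g$ on the ball of radius $1+2\varepsilon+R$ around $Av_0$.

If $g$ is a polynomial, then $w\mapsto g(Av_0+Bw)$ is bounded and hence constant. If $g$ is Lipschitz, then $|g(Av_0+Bw)-g(Av_0)|\le C$ for all $v_0,w$. Homogeneity then forces this difference to vanish, by scaling $(v_0,w)$.

The map $(v,w)\mapsto Av+Bw$ is onto. In both cases, $g$ is therefore invariant along $\mathrm{range}(B)$, and so $B=0$. ∎

### D.2 Noiseless Halfspaces

From now on, $\gamma$ is the standard Gaussian density. When $k=1$, we write $B=b$ and $A=a=\sqrt{1-b^2}$.

**Proof of Theorem 7.** Let $0<b<1$. Under any attack, the event $\{y=1,\,v'\le-t\}$ has positive probability. On this event $w'\ge a(t-\varepsilon)/b-\varepsilon$, which is positive for large $t$. So $b$ is not 1-concealable, and $\theta_p\in\{0,1\}$.

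For $b=1$, the variable $v$ is irrelevant. By symmetry, concealment is possible exactly when a half-normal variable $\xi$ can be moved by at most $\varepsilon$ so as to acquire the first $p$ Gaussian moments.

*Necessity.* The moved variable lies in $[-\varepsilon,\infty)$. Suppose $p\ge2m-1$, and let $r_m$ be the largest zero of $\mathrm{He}_m$. The polynomial
$$(t+\varepsilon)\Big(\frac{\mathrm{He}_m(t)}{t+r_m}\Big)^2$$
has degree $2m-1$ and is nonnegative on $[-\varepsilon,\infty)$. By Gauss–Hermite quadrature, its Gaussian mean is a positive multiple of $\varepsilon-r_m$. Hence $r_m\le\varepsilon$. The classical asymptotic $r_m=(2+o(1))\sqrt m$ shows that $p_\varepsilon$ is finite and at most $(1/2+o(1))\varepsilon^2$.

*Sufficiency.* Let $\varepsilon$ be large and $\eta=2e^{-\varepsilon^2/2}$. On the event $\xi>\varepsilon$, move $\xi$ to $\xi-\varepsilon$. This produces a measure $\sigma$ with density $2\gamma(t+\varepsilon)\mathbf 1\{t>0\}\le\eta\gamma(t)$. The remainder $\gamma-\sigma$ has mass $\mathbb P(\xi\le\varepsilon)$ and density between $(1-\eta)\gamma$ and $\gamma$.

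Let $m$ be the largest integer with $2\sqrt m/(1-\eta)\le\varepsilon-2$. Let $\nu$ be the $m$-point Gauss quadrature measure of $\gamma-\sigma$. Then $\nu+\sigma$ is a probability measure with the first $2m-1$ Gaussian moments.

Each node of $\nu$ equals $\int tq^2\,d(\gamma-\sigma)/\int q^2\,d(\gamma-\sigma)$ for some polynomial $q$ of degree less than $m$. The three-term recurrence gives $\|tq\|_{L^2(\gamma)}\le2\sqrt m\,\|q\|_{L^2(\gamma)}$. All nodes therefore have absolute value at most $\varepsilon-2$.

Couple the law of $\xi$ on $[0,\varepsilon]$ monotonically with $\nu$. Moves to nonnegative nodes have length at most $\varepsilon$. To handle the negative nodes, let $X\sim\nu+\sigma$. Its first four moments are Gaussian, so Hölder's inequality gives $\mathbb EX_+=\mathbb E|X|/2\ge1/(2\sqrt3)$. By Cauchy–Schwarz, $\mathbb P(X>0)\ge1/12$. Since $\mathbb P(\xi\le2)>11/12$, the negative nodes receive mass only from $[0,2]$. These moves also have length at most $\varepsilon$.

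Thus $p_\varepsilon\ge2m=(1/2-o(1))\varepsilon^2$. ∎

### D.3 Noisy Classification

For laws on $\mathbb R$, let $W_\infty$ denote the largest displacement under the quantile coupling. Constants in this subsection depend only on $\rho$.

**Lemma 14.** *Let $\mu_0,\mu_1$ be laws on $\mathbb R$ with distribution functions $F_0,F_1$.*

*(i) Suppose their densities are proportional to $m_0\gamma$ and $m_1\gamma$, where $\rho\le m_0,m_1\le1$. If $m_1-m_0$ has an antiderivative bounded by $s$ in absolute value, then $|F_1-F_0|\le Cs\gamma$.*

*(ii) If both densities are at least $c\gamma$ and $|F_1-F_0|\le s\gamma$, then $W_\infty(\mu_0,\mu_1)\le s/c$.*

*(iii) If $\mu_0$ has density proportional to $m\gamma$ and $\log m$ is $L$-Lipschitz, then $W_\infty(\mu_0,\mathcal N(0,1))\le L$.*

**Proof.** (i) For $t\le0$, integration by parts gives $|\int_{-\infty}^t(m_1-m_0)\gamma|\le2s\gamma(t)$. The same bound holds for right tails when $t\ge0$. The two normalizing constants, which are at least $\rho$, therefore differ by at most $2s$. The claim follows because the Gaussian tail beyond $|t|$ is at most $2\gamma(t)$.

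(ii) Let $\Delta=s/c$. On $[t,t+\Delta]$, the minimum of $\gamma$ is attained at an endpoint $t'$. Both distribution functions increase by at least $s\gamma(t')$ over the interval, and they differ by at most this amount at $t'$. Hence $F_0(t)\le F_1(t+\Delta)$ for all $t$. The same holds with the indices exchanged.

(iii) The function $m(t)e^{Lt}$ is nondecreasing and $m(t)e^{-Lt}$ is nonincreasing. So $\mu_0$ lies stochastically between $\mathcal N(-L,1)$ and $\mathcal N(L,1)$. ∎

**Proof of Theorem 8.** For the lower bounds, take $B=\mathrm{diag}(b,0,\dots,0)$ with $0<b\le1/2$. We move only the first coordinates of $v$ and $w$, which we again call $v$ and $w$. The other coordinates of $w$ are independent of everything else. Condition on $y$ and on the other coordinates of $v$. The pair $(v,w)$ then has density proportional to
$$m(av+bw)\gamma(v)\gamma(w),\qquad\rho\le m\le1.$$
The attacks below are compositions of quantile maps, so they are measurable in the conditioning variables.

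*Step 1: $\theta_\infty\ge c\varepsilon^2$.* Let $\tilde m(z)=s^{-1}\int_0^sm(z+t)\,dt$. Then $\tilde m-m$ has an antiderivative bounded by $s$. By Lemma 14(i) and (ii), a move of length at most $Cs$ along the unit vector $(a,b)$ replaces $m$ by $\tilde m$.

The function $\log\tilde m$ is $1/(\rho s)$-Lipschitz. By Lemma 14(iii), conditionally on the new value of $v$, a further move of $w$ by at most $b/(\rho s)$ makes it standard Gaussian. With $s=\sqrt b$, the total displacement is at most $C\sqrt b$. Thus $b=c\varepsilon^2$ is $\infty$-concealable.

*Step 2: $\theta_p\ge c\varepsilon/\sqrt p$ for finite $p$.* The marginal density of $w$ is proportional to $\bar m(w)\gamma(w)$, where $\bar m(w)=\int m(at)\gamma(t-bw/a)\,dt$. The function $\log\bar m$ is $Cb$-Lipschitz. The quantile map therefore gives $w'\sim\mathcal N(0,1)$ with $|w'-w|\le Cb$.

Let $\nu_t$ be the law of $v$ given $w'=t$, and let $\nu$ have density proportional to $m(av)\gamma(v)$. All these densities lie between $\rho\gamma$ and $\gamma/\rho$. As a function of $v$, the difference $m(av+bw)-m(av)$ has an antiderivative bounded by $b|w|/a$. By Lemma 14(i), the distribution functions satisfy
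$$|F_{\nu_t}-F_\nu|\le Cb(1+|t|)\gamma.\tag{D.1}$$

Moving $\nu_t$ to $\nu$ is affordable for $|t|=\mathcal O(\sqrt p)$. We correct for the remaining values of $t$ using the Legendre polynomials $P_l$. Define
$$K(t,s)=\frac{\mathbf 1\{|t|\le\sqrt p\}}{\sqrt p\,\gamma(t)}\sum_{l=0}^p\frac{2l+1}2P_l\Big(\frac t{\sqrt p}\Big)P_l\Big(\frac s{\sqrt p}\Big).$$
Then $\int K(t,s)q(t)\gamma(t)\,dt=q(s)$ for every polynomial $q$ of degree at most $p$.

We have $|P_l|\le1$ on $[-1,1]$ and $|P_l(x)|\le(2|x|)^l$ outside it. Hence $|K(t,s)|\le(C|s|/\sqrt p)^p$ for $|s|\ge\sqrt p$. Put $T=C_0\sqrt p$ with $C_0$ large. For $|s|>T$, this bound is at most $e^{s^2/8}$. Increasing $C_0$ if needed, we obtain, for all $p$ and $t$,
$$\int_{|s|>T}|K(t,s)|(1+|s|)\gamma(s)\,ds\le\rho^2/2.\tag{D.2}$$

Set $\nu_t'=\nu_t$ for $|t|>T$. For $|t|\le T$, set
$$\nu_t'=\nu-\int_{|s|>T}K(t,s)(\nu_s-\nu)\gamma(s)\,ds.$$
This measure has mass one, and by (D.2) its density is at least $\rho\gamma/2$. By (D.1) and (D.2), $|F_{\nu_t'}-F_{\nu_t}|\le Cb\sqrt p\,\gamma$. Lemma 14(ii) lets us move $v$ by at most $Cb\sqrt p$ so that its law given $w'=t$ becomes $\nu_t'$.

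For $\deg q\le p$, the reproducing property of $K$ gives $\int q(t)(\nu_t'-\nu)\gamma(t)\,dt=0$. It follows that $v'\sim\nu$ and $\mathbb E[q(w')\mid v']=\int q\gamma$. Thus $b=c\varepsilon/\sqrt p$ is $p$-concealable. Since $\theta_p\ge\theta_\infty$, Steps 1 and 2 prove the lower bound.

*Step 3: the upper bound for halfspaces.* Let $c_0$ be a small constant and $N\ge3$ a large one. If $\varepsilon^2>c_0$, the bound follows from $\theta_p\le1$. Otherwise, let $j$ be the largest odd integer not exceeding $\min\{p,c_0/\varepsilon^2\}$.

Suppose $b>0$ is $p$-concealable. For the event $\mathcal E=\{y=1,\ |v'|\le N\varepsilon\}$, we then have
$$\mathbb E[(w')_+^j;\mathcal E]=\mathbb E[(-w')_+^j;\mathcal E].$$
Put $t=(N+1)\varepsilon/b\ge\varepsilon$ and $\alpha_\pm=\mathbb P(|v|\le(N\pm1)\varepsilon)$. When $|v|\le(N+1)\varepsilon$ and $|w|>t$, the signs of $av+bw$ and $w$ agree. Bounding the left side from below and the right side from above gives
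$$(1-\rho)\,\alpha_-\big(\mathbb E(w-\varepsilon)_+^j-t^j\big)\le\alpha_+\big(\rho\,\mathbb E(w+\varepsilon)_+^j+(2t)^j\big).$$

Let $\sigma=(\mathbb Ew_+^j)^{1/j}$, so that $\sigma\ge c\sqrt j$. Use Minkowski's inequality and $\alpha_+/\alpha_-\le(N+1)/(N-1)\le2$ to obtain
$$(1-\rho)\Big(1-\frac\varepsilon\sigma\Big)^j-\frac{N+1}{N-1}\,\rho\,\Big(1+\frac\varepsilon\sigma\Big)^j\le3\Big(\frac{2t}\sigma\Big)^j.$$
We have $j\varepsilon/\sigma\le C\sqrt{c_0}$. For large $N$ and small $c_0$, the left side is therefore at least $(1-2\rho)/2$. Hence $t\ge c\sqrt j$. Since $j\ge\min\{p,c_0/\varepsilon^2\}/3$,
$$b\le\frac{C\varepsilon}{\sqrt j}\le C'\Big(\frac\varepsilon{\sqrt p}+\varepsilon^2\Big).\qquad∎$$
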